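# Lead Changes and the Exact Regret Frontier of Explore-then-Commit in Two-Sided Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

For matching markets in which both players and arms must learn their preferences, the decentralized algorithm `CA-ETC` of Pagare and Ghosh has regret roughly $T^\gamma+\Delta^{-2/\gamma}$. Here $T$ is the horizon, $\Delta$ is the unknown gap, and $\gamma\in(0,1)$ is a parameter. We determine exactly which bounds $O(T^\gamma+\Delta^{-\beta})$ are attainable for two kinds of arms. If an undecided arm uses a fixed ranking, as in `CA-ETC`, the condition is $\beta>2/\gamma$, so no change on the players' side improves the exponent. If it uses its empirical ranking, the condition is

$$\beta+1-\frac2\beta\ \ge\ \frac2\gamma .$$

For example, the best gap exponent that can accompany $\sqrt T$ falls from $4$ to $(3+\sqrt{17})/2$. The lower bounds hold even for a central planner who sees every arm's ranking in every round. A decentralized algorithm attains the second frontier for all sub-Gaussian rewards, with no logarithmic loss. It decides how long to explore from the times at which an arm reverses its choice between two players.

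## 1 Introduction

In a matching market with two-sided learning, players repeatedly propose to arms, and both sides discover their preferences from the noisy rewards of past matches. The aim is to settle on the player-optimal stable matching (Gale and Shapley, 1962). Much of the bandit literature on this problem lets the arms know their preferences in advance (Liu et al., 2020; Kong and Li, 2023). Pagare and Ghosh (2024) removed this assumption without adding a communication channel. With $K$ arms and initial epoch length $T_\circ$, they give for `CA-ETC` the regret bound

$$O\Big(T_\circ\Big(\frac{K\log T}{T_\circ\Delta^2}\Big)^{1/\gamma}+T_\circ\Big(\frac{T}{T_\circ}\Big)^{\gamma}\Big).\tag{1}$$

Two features of this result motivate our work.

**Horizon against gap:** Lowering $\gamma$ improves the second term of (1) and worsens the first. At $\gamma=1/4$ the gap enters as $\Delta^{-8}$, although about $\Delta^{-2}$ samples suffice to compare two means. It is not clear whether this comes from the epoch schedule or from the market.

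**Undecided arms:** An arm in `CA-ETC` accepts its highest-ranked proposer. Until its confidence intervals separate, that ranking is arbitrary but fixed. Pagare and Ghosh suggest that a better-informed fallback could sharpen the bound, and leave open by how much.

### 1.1 Summary of Contributions

We settle the first question, and settle the second for the most natural fallback, the empirical ranking. The results hold for every market size $2\le N\le K$, where $N$ is the number of players.

**The exponent $2/\gamma$ is optimal for a fixed fallback:** Any algorithm that keeps the second term of (1) must pay the first, with $N$ in place of $K$ (Theorem 3.1). This includes the power of $\log T$.

**The exact frontier for the empirical fallback:** Our main result (Corollary 3.7) is that the optimal gap exponent becomes

$$\beta^*(\gamma)=\frac1\gamma-\frac12+\sqrt{\Big(\frac1\gamma-\frac12\Big)^2+2}.$$

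This lies strictly between $2/\gamma-1$ and $2/\gamma$. The empirical fallback therefore allows a polynomial improvement, but never by a full power of $\Delta$.

| Horizon exponent $\gamma$ | 1/2 | 1/3 | 1/4 | 1/5 |
|---|---|---|---|---|
| `CA-ETC`, and our lower bound for a fixed fallback | 4 | 6 | 8 | 10 |
| Our upper and lower bounds for the empirical fallback | 3.56 | 5.37 | 7.27 | 9.22 |

*Table 1: The exponent of $1/\Delta$ that accompanies $T^\gamma$.*

Several works obtain logarithmic regret by asking more of the arms. The blackboard algorithm of Pagare and Ghosh has each arm announce when it is confident. Basu (2025) uses shared flags and messages from the arms. Chen et al. (2026) obtain $O(K^4\Delta^{-2}\log T)$ from local feedback, with arms that run a dedicated coordination protocol. Zhang and Fang (2024) impose a sample-efficiency condition that limits how long the arms need to learn. Our arms only accept the proposer they rank first, and their gaps are unrestricted.

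Technically, the closest work is that of Maran et al. (2024) on a single learner who sees only the ranking of empirical means. They rule out logarithmic regret and attain superlogarithmic rates. They also show that good instance-dependent and worst-case bounds conflict, and use Brownian motion to analyze an algorithm for Gaussian rewards. The idea that a fluctuating ranking carries information about the gap appears in their work. In their problem a wrong choice costs the gap, whereas here it costs a player a constant however small the arm's gap is. To our knowledge, none of these works determines the frontier studied here.

## 2 Problem Setting

There are players $p_1,\dots,p_N$ and arms $a_1,\dots,a_K$, with $2\le N\le K$. In each of $T\ge3$ rounds, every player proposes to one arm or abstains. Every arm holds a ranking of the players and accepts its highest-ranked proposer.

**Two-sided reward model:** The $k$-th match of $p_i$ with $a_j$ pays $X^{(i)}_{j,k}$ to the player and $Y^{(j)}_{i,k}$ to the arm. These $2NK$ sequences are independent. Each is i.i.d. and 1-sub-Gaussian, with mean $\mu^{(i)}_j$ or $\eta^{(j)}_i$ in $[0,1]$. Unmatched agents receive zero. The gap $\Delta>0$ is the smallest difference between two means of the same agent.

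**Arm rules:** Each arm has a fixed default order. We label the players so that the default of $a_1$ is $p_1\succ\dots\succ p_N$. Suppose that before round $t$ an arm has $k_i$ samples of $p_i$, with average $\hat\eta_i$.

- A *certifying* arm forms the intervals $\hat\eta_i\pm\sqrt{2\log t/k_i}$, taking the whole line if $k_i=0$. If they are pairwise disjoint, it uses their order. Otherwise it uses the default.
- An *empirical* arm ranks by $\hat\eta_i$, taking $\hat\eta_i=+\infty$ if $k_i=0$, and breaks ties by the default.

The first is the rule of `CA-ETC`, applied in every round to all samples so that it is not tied to one exploration schedule. Replacing its fallback by the empirical order gives the second.

**Algorithms:** In a *decentralized* algorithm, a player knows $N$, $K$, $T$ and the round number, and observes only its own acceptances and rewards. A *planner* knows $T$ and all players' means, observes all players' rewards and every arm's current ranking, and imposes a matching in each round. It may use a random seed. A planner can simulate any decentralized algorithm, even one in which the matches are broadcast.

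**Regret:** Let $\bar m$ be the player-optimal stable matching. The regret $\overline{RP}_i(T)$ is $T\mu^{(i)}_{\bar m(p_i)}$ minus the expected total reward of $p_i$. For a market $\nu$, put $R(T;\nu)=\max_i\overline{RP}_i(T)$.

**Definition 2.1.** Fix $N$, $K$ and an arm rule. A pair $(\gamma,\beta)\in(0,1)\times(0,\infty)$ is *attainable* if there is a constant $C$ such that, for every $T$, some algorithm satisfies $R(T;\nu)\le C(T^\gamma+\Delta^{-\beta})$ in every market $\nu$.

## 3 Regret Frontiers for Two-Sided Matching Markets

*Hard markets:* In both lower bounds, only the rewards received by $a_1$ vary. All other rewards are constants: $\mu^{(i)}_j=1/j$, and $\eta^{(j)}_i=1/i$ for $j\ge2$. Their gaps are at least $1/K^2$. Let $Q_i$ count the rounds in which $p_i$ is matched with $a_1$. If $p_i$ is the true favorite of $a_1$, every stable matching pairs them, so

$$R(T;\nu)\ge\tfrac12\,\mathbb E[T-Q_i].\tag{2}$$

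All proofs are in the Appendix.

### 3.1 Warmup: Certifying Arms

Let $\nu_\circ$ be the hard market in which $a_1$ receives the constant $1/(2i)$ from $p_i$. Its default order is correct, so nobody else can tell when it has finished learning.

**Theorem 3.1.** *Let the arms be certifying, and let a planner satisfy $R(T;\nu_\circ)\le r$. Let $n$ be an integer such that*

$$\max\Big\{3,\frac{4r}{N-1}\Big\}\le n\le\frac T2,\qquad \varepsilon:=\sqrt{\frac{\log n}{n}}\le\frac1{2K^2}.$$

*Then the planner has regret at least $T/8$ in some market with gap $\varepsilon$. Moreover, for planners and decentralized algorithms alike, $(\gamma,\beta)$ is attainable if and only if $\beta>2/\gamma$.*

*Remark 3.2 (Comparison with `CA-ETC`).* Take $r\asymp T_\circ(T/T_\circ)^\gamma$, $n\asymp r/N$ and $T$ large. The lower bound is then of order $T_\circ\big(N\log T/(T_\circ\varepsilon^2)\big)^{1/\gamma}$. For $N=K$, this is the first term of (1).

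### 3.2 Lower Bound for Empirical Arms

Put $s=1$ if $N=2$, and $s=1/(12\sqrt{\log T})$ otherwise. For $0<|\theta|\le1/6$, let $\nu_\theta$ be the hard market in which $a_1$ receives $\mathcal N(2/3,s^2)$ rewards from $p_1$, $\mathcal N(2/3-s\theta,s^2)$ rewards from $p_2$, and the constant $1/i$ from $p_i$ for $i\ge3$. Its gap is $s|\theta|$ whenever $s|\theta|\le1/K^2$.

**Theorem 3.3.** *There is an absolute constant $c>0$ with the following property. Let the arms be empirical, let $0<\delta\le1/6$, and let $2/\delta^2\le r\le T/32$. Put $\varepsilon=1/(4\sqrt r)$. Every planner with $R(T;\nu_\delta)\le r$ satisfies*

$$R(T;\nu_{-\varepsilon})\ \ge\ \frac{cT}{\delta\sqrt r}-1 .$$

*Remark 3.4 (Origin of the exponent).* The regret budget stays of order $T^\gamma$ for gaps as small as $\delta=T^{-\gamma/\beta}$. At that gap, the lead may change during the first $w\approx\delta^{-2}$ samples, yet exploration must stop after $n\approx T^\gamma$ samples. At gap $n^{-1/2}$, the wrong player leads throughout $[w,n]$ with probability about $\sqrt{w/n}$. This forces $T\sqrt{w/n}\lesssim n^{\beta/2}$, which is the inequality in the abstract.

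### 3.3 Lead-Change Explore-then-Commit

Remark 3.4 suggests a stopping rule. With $\kappa=\beta^*(\gamma)/2$, trust a comparison after $n$ samples if the lead has not changed since sample $n^{1/\kappa}$. The exponent $\kappa>1$ satisfies

$$\frac1\gamma=\kappa+\frac12-\frac1{2\kappa}.\tag{3}$$

Our algorithm, `LC-ETC`, applies this rule without messages.

∘ *Exploration:* Two players observe an arm's ranking of them by proposing together, which we call a *duel*. The loser then proposes again, so their sample counts stay equal. Both know the outcome, so they agree on when the comparison is settled. Index estimation and round-robin exploration follow Kong and Li (2023) and Pagare and Ghosh (2024).

∘ *Commitment:* A player who is never rejected cannot learn that others are still exploring. Each player therefore commits at its own time. A committed player may block an explorer, but we show that the explorer can then safely discard that arm.

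**Algorithm 1: `LC-ETC` (view of one player)**

*Parameters:* $n_l=2^l\lceil T^\gamma+N^\kappa\rceil$ and $w_l=n_l^{1/\kappa}$, for $l\ge0$. A player abstains whenever no proposal is prescribed.

1. **Initialization.** During the first $N$ rounds, propose to $a_1$ until accepted. The round of acceptance is the player's index $i$. In the next $K$ rounds, visit $a_{i+1},\dots,a_{i+K}$ (indices modulo $K$), abstaining at $a_1$. Start as an *explorer* whose list contains all arms.
2. **Sweeps.** Divide the remaining time into sweeps $k=1,2,\dots$. A sweep consists of $K$ pairs of rounds followed by one *Gale–Shapley round*. The player's partner in sweep $k$ has index $i'\equiv k-i\pmod N$. If $i'=i$, it has no partner.
3. **Explorer.** In the $q$-th pair of rounds, let $j\equiv\min(i,i')+q\pmod K$. If $a_j$ is on the list, propose to it and record the duel as won or lost. If lost, propose again in the second round. If rejected again, delete $a_j$.
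4. **Check.** At the end of sweep $n_l$, an explorer does the following.
   - For each $i'\ne i$ and each listed $a_j$, permanently *mark* $(i',j)$ if all its duels with partner $i'$ at $a_j$ in sweeps $k\in[w_l,n_l]$ had the same outcome.
   - *Commit* if all these pairs are marked and the intervals $\hat\mu^{(i)}_j\pm2\sqrt{\log T/(n_l+1)}$ of the listed arms are pairwise disjoint. Fix the order of the list by these intervals.
5. **Committed player.** Propose in every round to the first arm on the list. Delete it if and only if rejected in a Gale–Shapley round.

**Theoretical Guarantees**

**Theorem 3.5.** *Let the arms be empirical and let every player run `LC-ETC`. The expected number of rounds whose matching differs from $\bar m$ is at most*

$$C_\gamma\big(KT^\gamma+NK^2\Delta^{-\beta^*(\gamma)}+KN^{\beta^*(\gamma)/2}\big),$$

*where $C_\gamma$ depends only on $\gamma$. The same bound therefore holds for every player's regret, and for every arm's regret against $\bar m$.*

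*Remark 3.6 (Different terms).* The first and third terms pay for exploration before the first check. The second covers both the extra exploration caused by late lead changes and the risk of a wrong commitment. Equation (3) gives these two costs the same exponent.

**Corollary 3.7.** *Let the arms be empirical. For planners and decentralized algorithms alike, $(\gamma,\beta)$ is attainable if and only if $\beta\ge\beta^*(\gamma)$.*

## 4 Discussion and Future Work

For both arm rules, a planner and decentralized players have the same frontier. The large gap exponent in (1) thus comes from what the arms reveal, and communication among the players cannot reduce it. The lower bounds do not apply to arms that signal their confidence.

Two questions remain. First, `LC-ETC` uses the horizon, whereas the schedule of `CA-ETC` does not. The lower bounds cover anytime algorithms, but we do not know whether a decentralized anytime algorithm attains $\beta^*$. Second, we have not optimized the dependence on $N$ and $K$ in Theorem 3.5.

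## A Appendix

### A.1 Supporting Lemmas

We use four classical facts. Let $S_k$ be a random walk with i.i.d. steps $\xi$ of mean $d$ and variance $\sigma^2$. Put $U_k=S_k-kd$ and, when $\sigma>0$, $\rho=\mathbb E|\xi-d|^3/\sigma^3\ge1$.

- **Berry–Esseen.** The distribution function of $U_k/(\sigma\sqrt k)$ is uniformly within $\rho/\sqrt k$ of the standard normal one.
- **Sparre Andersen** (Feller, 1971, §XII.7). If $q_h=\mathbb P(S_1\ge0,\dots,S_h\ge0)$ and $q_0=1$, then for $0<z<1$,
$$\sum_{h\ge0}q_hz^h=\exp\sum_{h\ge1}\frac{z^h}{h}\,\mathbb P(S_h\ge0).$$
- **Rosenthal (1970), with Doob's inequality.** For $\alpha\ge2$,
$$\mathbb E\max_{h\le k}|U_h|^\alpha\le C_\alpha\big((k\sigma^2)^{\alpha/2}+k\,\mathbb E|\xi-d|^\alpha\big).$$
- **Ville's inequality**, applied to $\exp(\pm xU_k-kx^2/2)$. For 1-sub-Gaussian steps and $x>0$,
$$\mathbb P(\exists k\ge n:\ |U_k|\ge kx)\le2e^{-nx^2/2}.\tag{4}$$

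**Lemma A.1.** *Let $0<w\le n$. A Brownian motion started at $\sqrt w$ with drift $-n^{-1/2}$ stays positive for time $n$ with probability at least $0.4e^{-3}\sqrt{w/n}$.*

*Proof.* Let $W$ be a standard Brownian motion and $H=\{\sqrt w+W>0\text{ on }[0,n]\}$. By reflection, $\mathbb P(H)=\mathbb P(|W(n)|<\sqrt w)\ge0.4\sqrt{w/n}$. Optional stopping gives $\mathbb E[(\sqrt w+W(n))1_H]=\sqrt w$, so $\mathbb E[W(n)\mid H]\le2.5\sqrt n$. By the Cameron–Martin formula and Jensen's inequality, the required probability is

$$\mathbb E\big[e^{-W(n)/\sqrt n-1/2}1_H\big]\ge e^{-3}\,\mathbb P(H).\qquad\square$$

**Lemma A.2.** *Suppose $d\ne0$, $\sigma>0$ and $\rho<\infty$. Let $D$ be a residue class modulo $N$, and let $w\ge N$ and $v>0$. For an absolute constant $C$,*

$$\mathbb P\big(S_k\ge0\text{ for all }k\in D\cap[w,v]\big)\le C\rho\sqrt w\,\Big(\frac1{\sqrt v}+\frac{|d|}\sigma\Big).$$

*Proof.* Let $u\le2w$ be the least element of $D\cap[w,\infty)$. Let $b$ be the least multiple of $N$ with $b\ge u+64\rho^2$, so that $b\le67\rho^2w$. Put $J=\lfloor\min(v,\sigma^2/d^2)/b\rfloor$. If $J<16$, the claimed bound exceeds $1$ for a large absolute $C$. Assume $J\ge16$.

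Since $|d|/\sigma\le(Jb)^{-1/2}$, Berry–Esseen gives

$$\Big|\mathbb P(S_k\ge0)-\frac12\Big|\le\frac\rho{\sqrt k}+\frac12\sqrt{\frac k{Jb}}.$$

In particular, $\mathbb P(S_{b-u}\ge0)\ge1/4$ and $\mathbb P(S_{hb}\ge0)\le\frac12+h^{-1/2}+\sqrt{h/J}$.

The event in the lemma implies $S_{u+hb}\ge0$ for $0\le h<J$. Prepend $b-u$ independent steps, whose sum is nonnegative with probability at least $1/4$. This shows that the event has probability at most $4q_J$, where $q_h=\mathbb P(S_b\ge0,S_{2b}\ge0,\dots,S_{hb}\ge0)$.

Apply Sparre Andersen to the walk $(S_{hb})_h$ with $z=1-1/J$. Since $q_h$ is nonincreasing,

$$\frac J2\,q_J\le\sum_{h\ge0}q_hz^h\le\exp\Big(\frac12\log J+\sum_{h\ge1}h^{-3/2}+\sum_{h\ge1}\frac{e^{-h/J}}{\sqrt{hJ}}\Big)\le e^5\sqrt J .$$

Thus $q_J\le2e^5/\sqrt J$. The claim follows from $J\ge\min(v,\sigma^2/d^2)/(2b)$. $\square$

From now on, $C$ denotes constants depending only on $\gamma$, unless stated otherwise. The next lemma bounds the probability that a comparison looks settled while its estimates are still unreliable.

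Take two independent i.i.d. 1-sub-Gaussian sequences whose means differ by $d\in(0,1]$. Let $U_k,U'_k$ be their centered partial sums, and put $S_k=kd+U_k-U'_k$. Fix a residue class $D$ modulo $N$ and an integer $n\ge N^\kappa$, and set $w=n^{1/\kappa}$. Define

$$A(v)=\{S_k\ge0\text{ on }D\cap[w,v]\}\cup\{S_k\le0\text{ on }D\cap[w,v]\},$$

$$B=\{\exists k\ge n:\ \max(|U_k|,|U'_k|)\ge kd/2\}.$$

**Lemma A.3.** $\mathbb P(A(n)\cap B)\le Cd^{-2\kappa}n^{-1/\gamma}$.

*Proof.* Let $\sigma$ and $\rho$ refer to $S$. If $\sigma=0$, then $B$ is null, so assume $\sigma>0$. We may also assume $d^{2\kappa}n^{1/\gamma}\ge1$. By (3), $1/\gamma\le3\kappa/2$, and hence $d\ge n^{-3/4}$.

The steps have bounded fourth moment, so Cauchy–Schwarz gives $\rho\le C\sigma^{-2}$. As $\sigma^2\le2$ and $\kappa>1$, we get $\rho\sigma^{2\kappa}\le C$. Put $y=d\sqrt n/\sigma$. By (3),

$$\rho\sqrt{w/n}\;y^{-2\kappa}=\rho\sigma^{2\kappa}d^{-2\kappa}n^{-1/\gamma}\le Cd^{-2\kappa}n^{-1/\gamma}.\tag{5}$$

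Lemma A.2, applied to $S$ and $-S$, gives

$$\mathbb P(A(v))\le C\rho\sqrt{w/n}\,\big(\sqrt{n/v}+y\big).\tag{6}$$

If $y\le1$, then (5) and (6) with $v=n$ finish the proof. Assume $y>1$.

For $h\ge0$, let $V_h$ be the largest absolute partial sum of either centered sequence within the block of indices $(2^{h-1},2^h]$. Put

$$t_h=\frac{2^h}{n},\qquad x_h=\frac{nd}{36}\max\big(t_h,t_h^{1/8}\big).$$

For $k\ge n$, summing two geometric series gives

$$\sum_{h:\,2^h<2k}x_h\le\frac d{36}\big(4k+14n^{7/8}k^{1/8}\big)\le\frac{kd}2 .$$

So $B$ implies $V_h\ge x_h$ for some $h$. The event $A(\min(2^{h-1},n))$ contains $A(n)$ and is independent of $V_h$. By (6),

$$\mathbb P(A(n)\cap B)\le\sum_{h\ge0}\min\Big\{1,\ C\rho\sqrt{w/n}\;y\max(1,t_h^{-1/2})\Big\}\,\mathbb P(V_h\ge x_h).\tag{7}$$

Take $\alpha=16/\gamma$, which is at least $\max(16,2\kappa+1)$. Since $d\ge n^{-3/4}$, we have $x_h\ge(n2^h)^{1/8}/36$. The Markov and Rosenthal inequalities give

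$$\mathbb P(V_h\ge x_h)\le Cy^{-\alpha}\min\big(t_h^{-1/2},t_h^{3/8}\big)^\alpha+C\,2^h(n2^h)^{-\alpha/8}.$$

In (7), use the second entry of the minimum for the first term, and the entry $1$ for the second term. The resulting series decay geometrically, so

$$\mathbb P(A(n)\cap B)\le C\rho\sqrt{w/n}\;y^{1-\alpha}+Cn^{-2/\gamma}.$$

Now use $y^{1-\alpha}\le y^{-2\kappa}$, (5) and $d\le1$. $\square$

### A.2 Proof of Theorem 3.1

By (2), $\sum_{i\ge2}\mathbb EQ_i\le2r$ in $\nu_\circ$. So some $i\ge2$ has $\mathbb EQ_i\le n/2$, and hence $\mathbb P(Q_i\le n)\ge1/2$. Form $\nu'$ by raising the reward of $a_1$ from this player to the constant $1/2+\varepsilon$. The gap of $\nu'$ is $\varepsilon$.

In $\nu_\circ$, arm $a_1$ always shows its default order. In $\nu'$, suppose it has $k$ samples of $p_i$ before round $t$, where $1\le k\le n$. Then $t\ge k+1$, so the interval of $p_i$ has half-width at least

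$$\sqrt{2\log(k+1)/k}\ \ge\ \sqrt{2\log(n+1)/n}\ >\ \varepsilon .$$

It therefore meets the interval of $p_1$, and the arm again shows its default. The same holds when $k=0$.

Consequently, every seed that gives $Q_i\le n$ in $\nu_\circ$ gives the same run in $\nu'$. By (2), $R(T;\nu')\ge\frac12\cdot\frac12\cdot\frac T2=T/8$.

Suppose $(\gamma,\beta)$ were attainable with $\beta\le2/\gamma$. For fixed $N,K$ and large $T$, we could take $n\asymp T^\gamma$. Then $T^\gamma+\varepsilon^{-\beta}=o(T)$, contradicting the lower bound.

Conversely, let $\beta>2/\gamma$. The players estimate indices, perform $\lceil T^\gamma\rceil$ round-robin cycles, and run Gale–Shapley on their empirical rankings.

- Suppose $T^\gamma\ge64\log T/\Delta^2$. By (4), with probability at least $1-4NK/T^2$, all empirical means stay within $\Delta/4$ of the truth after exploration. The arms' half-widths are below $\Delta/4$, so all rankings are correct. Gale–Shapley ends within $NK$ rounds, and the regret is $O(KT^\gamma+NK)$.
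- Otherwise the regret is at most $T\le(64\log T/\Delta^2)^{1/\gamma}$. This is $O(T^\gamma+\Delta^{-\beta})$ by Young's inequality. $\square$

### A.3 Proof of Theorem 3.3

Put $n=16r=\varepsilon^{-2}$ and $w=9/\delta^2$. The hypotheses give $w\le n\le T/2$ and $\varepsilon\le\delta$.

**Step 1: Only one sign is informative.** If $N\ge3$, show the planner the ranking that $a_1$ would have if $\hat\eta_1$ and $\hat\eta_2$ kept their order but both exceeded $1/3$. Both true means are at least $1/2$. By (4), this changes the run with probability at most $4e^{-1/(72s^2)}=4/T^2$, and so changes $\mathbb EQ_2$ by at most $1$.

We work with this modified run, or with the original run if $N=2$. All observations are now determined by the past matchings and the signs of $\hat\eta_1-\hat\eta_2$. Write $\mathbb P_\theta$ for the law under $\nu_\theta$. By (2), $\mathbb E_\delta Q_2\le2r+1\le3r$, so

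$$\mathbb P_\delta(Q_2>n)\le3/16.\tag{8}$$

**Step 2: A Brownian clock.** We use the time change of Robbins and Siegmund (1974). Let $k_1(t),k_2(t)$ be the sample counts at $a_1$. When both are positive, put

$$\tau_t=\frac{k_1(t)k_2(t)}{k_1(t)+k_2(t)}\le k_2(t),\qquad Z_t=\frac{\tau_t}{s}\big(\hat\eta_1(t)-\hat\eta_2(t)\big).$$

For a deterministic sequence of matchings, $Z$ is Gaussian with mean $\theta\tau_t$. For $t\le t'$,

$$\operatorname{Cov}(Z_t,Z_{t'})=\tau_t\tau_{t'}\Big(\frac1{k_1(t')}+\frac1{k_2(t')}\Big)=\tau_t .$$

So $(Z_t)$ has the law of $(W(\tau_t))$, where $W$ is a Brownian motion with drift $\theta$.

Now fix the seed of an adaptive planner. A sequence of signs determines a sequence of matchings. Its probability is the probability that the $Z_t$ of those fixed matchings have those signs. The run therefore has the same law if the planner is shown the sign of $W(\tau_t)$, with $W$ independent of the seed. We use this representation below.

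**Step 3: An auxiliary run.** Run a copy of the planner with the same seed. Show it the sign of $W(\tau)$ while its own clock satisfies $\tau\le w$, and a positive sign afterwards. Let $Q_2'$ be its count for $p_2$. The event

$$F=\{Q_2'\le n,\ W(w)\ge\sqrt w\}$$

depends only on the seed and on $W$ up to time $w$.

Under $\mathbb P_\delta$ we have $W(w)\sim\mathcal N(3\sqrt w,w)$, so $W(w)<\sqrt w$ with probability below $0.03$. From a level of at least $\sqrt w$, the process returns to zero with probability at most $e^{-2\delta\sqrt w}=e^{-6}$. If neither event occurs, the two runs coincide. With (8), this gives $\mathbb P_\delta(F)\ge1/2$.

The likelihood ratio of $\mathbb P_\delta$ to $\mathbb P_{-\varepsilon}$ up to time $w$ has second moment $e^{(\delta+\varepsilon)^2w}\le e^{36}$ under $\mathbb P_{-\varepsilon}$. Cauchy–Schwarz therefore gives $\mathbb P_{-\varepsilon}(F)\ge e^{-36}/4$.

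**Step 4: The wrong lead persists.** Let $H=\{W>0\text{ on }[w,n]\}$. By the Markov property and Lemma A.1,

$$\mathbb P_{-\varepsilon}(F\cap H)\ge\frac{e^{-39}}{10}\sqrt{\frac wn}=\frac{3e^{-39}}{40\,\delta\sqrt r}.$$

On $F\cap H$, the auxiliary clock never exceeds $Q_2'\le n$, so every sign shown to the copy is the true sign of $W$. The two runs thus coincide, and $Q_2\le n\le T/2$. In $\nu_{-\varepsilon}$ the favorite of $a_1$ is $p_2$. By (2) and Step 1,

$$R(T;\nu_{-\varepsilon})\ge\frac T4\,\mathbb P_{-\varepsilon}(F\cap H)-1.\qquad\square$$

### A.4 Proof of Theorem 3.5

During index estimation all proposers are unsampled, so $p_i$ receives index $i$. After initialization, every player has been matched with every arm exactly once.

In each pair of rounds, distinct pairs of partners visit distinct arms, because their smaller indices are distinct elements of $[N]\subseteq[K]$. An explorer is accepted exactly once per sweep by each arm that it keeps. Hence, at its duel in sweep $k$, the arm holds exactly $k$ samples of it.

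**The good event.** For $i\ne i'$, an arm $a_j$ and $l\ge0$, let $A_l^{ii'j}$ and $B_l^{ii'j}$ be the events $A(n)$ and $B$ of Lemma A.3. Here the two sequences are $Y^{(j)}_{i,\cdot}$ and $Y^{(j)}_{i',\cdot}$, $n=n_l$, and $D$ is the class of $i+i'$. Let $\mathcal G$ be the event that:

- (G1) for all $i,j$ and $k\le T$, the average of the first $k$ rewards $X^{(i)}_{j,\cdot}$ is within $2\sqrt{\log T/k}$ of $\mu^{(i)}_j$;
- (G2) none of the events $A_l^{ii'j}\cap B_l^{ii'j}$ occurs.

Since $n_l\ge2^lT^\gamma$, Lemma A.3 and a union bound give

$$T\,\mathbb P(\mathcal G^c)\le2NK+CN^2K\Delta^{-2\kappa}.\tag{9}$$

Steps 1–3 below take place on $\mathcal G$. Call a committed player an *occupant* of the arm to which it proposes. Occupants do not change within a sweep.

**Step 1: Occupants do not corrupt the duels.** We claim that the following hold in every sweep.

(a) If two players propose to the same arm and at least one is committed, the arm ranks them correctly.

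(b) An explorer deletes a listed arm if and only if that arm truly prefers one of its occupants to the explorer.

(c) An explorer who keeps an arm loses its duel there if and only if its partner is an explorer who proposes there and is currently ranked above it.

First, (a) implies (b) and (c) in the same sweep. If an occupant is truly preferred, the explorer is rejected twice. Otherwise the explorer is ranked above every occupant, so it can lose the duel only to its exploring partner. That partner then abstains in the second round, and the explorer is accepted.

We prove (a) by induction on the sweep. Suppose $p_i$ and $p_{i'}$ both propose to $a_j$. Let $p_i$ be the one that committed first (either one, in case of a tie), at the end of sweep $n_{l'}$. Until then, both were explorers and both kept $a_j$. By (c) for those earlier sweeps, their duels at $a_j$ reported the order of their empirical means at equal counts.

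Player $p_i$ marked $(i',j)$ at some check $l\le l'$, so $A_l^{ii'j}$ occurred. By (G2), $B_l^{ii'j}$ did not. Both sample counts are now at least $n_l$, so each estimate has error less than half the difference of the two means. This proves (a).

**Step 2: Everyone commits.** Let $\Lambda\ge1$ be the least integer such that, for every arm-side sequence and every $k\ge\Lambda$, the average of its first $k$ rewards has error less than $\Delta/2$. Let $l$ be the first index with

$$w_l\ge\Lambda\qquad\text{and}\qquad n_l\ge64\log T/\Delta^2 .$$

Suppose $p_i$ is still exploring at this check. By (G1), its own intervals are disjoint. Fix a listed arm $a_j$ and $i'\ne i$. There are three cases.

- *Player $p_{i'}$ is still exploring and lists $a_j$.* By (c), the truly preferred player won each of their duels at $a_j$ in sweeps $k\in[w_l,n_l]$.
- *Player $p_{i'}$ committed earlier with $a_j$ on its list.* Until then, by (c), the two players recorded opposite outcomes in every duel between them at $a_j$. So $p_i$ marked $(i',j)$ when $p_{i'}$ marked $(i,j)$.
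- *Player $p_{i'}$ deleted $a_j$ while exploring.* Player $p_i$ kept $a_j$ in that sweep. By (b), the arm truly prefers $p_i$ to an occupant that it prefers to $p_{i'}$. By (c), $p_i$ won every duel with partner $i'$ at $a_j$ in sweeps $k\ge\Lambda$, whether or not $p_{i'}$ took part.

In each case $(i',j)$ is marked. So everyone has committed by the end of sweep

$$n_l\le n_0+2\Lambda^\kappa+128\log T/\Delta^2,\tag{10}$$

unless the horizon ends first.

**Step 3: The players reach $\bar m$.** We adapt the argument of Gale and Shapley. By (a) and (b), a player deletes an arm only when the arm has an occupant that it truly prefers. By (G1), committed players order their lists correctly.

No player $p_i$ deletes $\bar m(p_i)$. Otherwise, consider the first such deletion, caused by an occupant $p_{i'}$ of $a_j=\bar m(p_i)$. This occupant still lists $\bar m(p_{i'})\ne a_j$, so it prefers $a_j$ to that arm. Then $(p_{i'},a_j)$ blocks $\bar m$, a contradiction.

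By (a), the best occupant of an arm wins the Gale–Shapley round and stays. An occupied arm therefore remains occupied, and its best occupant can only improve. At most $N$ arms are ever occupied, so there are at most $N^2$ deletions in total.

Once everyone has committed, a sweep without a deletion has all players at distinct arms, and nothing changes afterwards. Any arm that a player prefers to its own was deleted, and so holds someone it prefers to that player. The matching is thus stable. It gives each player an arm at least as good as $\bar m$ does, so it equals $\bar m$.

**Step 4: Summing the costs.** On $\mathcal G$, at most $N+K+(2K+1)(n_l+N^2)$ rounds have a matching different from $\bar m$, with $n_l$ bounded by (10).

By (4), $\mathbb P(\Lambda>k)\le2NKe^{-k\Delta^2/8}$, so $\mathbb E\Lambda^\kappa\le CNK\Delta^{-2\kappa}$. Since $\kappa>1$, Young's inequality gives $\log T/\Delta^2\le C(T^\gamma+\Delta^{-2\kappa})$. Taking expectations and adding (9) yields

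$$C\big(KT^\gamma+NK^2\Delta^{-2\kappa}+KN^\kappa\big).$$

Each such round costs any agent at most $1$ in mean reward, which gives the regret bounds. $\square$

### A.5 Proof of Corollary 3.7

Since $\Delta\le1$, attainability is preserved when $\beta$ increases. Theorem 3.5 therefore gives every $\beta\ge\beta^*(\gamma)$ with a decentralized algorithm.

Suppose a planner attains some $\beta<\beta^*(\gamma)$ with constant $C_0$. As $\beta^*(\gamma)>2$, we may assume $\beta>2$. Fix $N,K$, let $T\to\infty$, and put

$$\delta=T^{-\gamma/\beta},\qquad r=2C_0s^{-\beta}T^\gamma=T^{\gamma+o(1)}.$$

For large $T$, the gap of $\nu_\delta$ is $s\delta$, so $R(T;\nu_\delta)\le r$. Also $\delta\le1/6$ and $2/\delta^2\le r\le T/32$. Theorem 3.3 and the assumed guarantee in $\nu_{-\varepsilon}$ give

$$T^{1+\gamma/\beta-\gamma/2-o(1)}\ \le\ 1+C_0\big(T^\gamma+(s\varepsilon)^{-\beta}\big)\ =\ T^{\gamma\beta/2+o(1)}.$$

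Hence $\beta+1-2/\beta\ge2/\gamma$. The left side is strictly increasing in $\beta$ and equals $2/\gamma$ at $\beta^*(\gamma)$. This contradicts $\beta<\beta^*(\gamma)$. $\square$
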